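# Deterministic Matrix–Vector Algorithms Cannot Match the Best Weighted Jacobi Mapping: Near-Sharp Complexity Bounds and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study whether an algorithm for a positive definite system $Au=b$ can be as fast as the best inertial weighted Jacobi iteration without knowing the best weights. The matrix is accessed only through matrix–vector products, in exact arithmetic. Its diagonal entries lie in $[1/2,2]$, and some unknown diagonal scaling has condition number at most $\kappa$. For $\kappa\ge3200$ and relative error $\varepsilon\le1/2$ in the energy norm, we prove that the worst-case number of products needed by deterministic algorithms in dimension $d$ is
$$\min\{d,\ (d\kappa\ln^2(1/\varepsilon))^{1/3},\ \kappa\ln(1/\varepsilon)\},$$
up to a factor $O(\log^3(2d))$. In high dimension the bound is sharp up to an absolute constant, even if the diagonal is known exactly and many products are computed in parallel. Thus no deterministic choice of weights, inertia or selection rule improves the worst-case order of Jacobi-scaled conjugate gradients there. A randomized algorithm needs only $\sqrt\kappa$ products up to logarithmic factors, so randomization gives a nearly quadratic speed-up.

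**Keywords:** parallel algorithm; nonexpansive mappings; inertial technique; diagonal preconditioning; lower bounds

**MSC:** 47H10; 65F08; 65F10; 68Q17

## 1. Introduction

Let $A$ be a symmetric positive definite $d\times d$ matrix, let $u^*=A^{-1}b$, and put $\|u\|_A=\langle Au,u\rangle^{1/2}$. For a positive diagonal matrix $W$, the *weighted Jacobi mapping* is
$$T_W(u)=u+W(b-Au).$$
If $A\preceq W^{-1}$, this mapping is nonexpansive in $\|\cdot\|_A$, and its only fixed point is $u^*$. Let $\kappa^*(A)$ be the least $\kappa$ such that
$$D/\kappa\preceq A\preceq D\quad\text{for some positive diagonal matrix }D. \tag{1}$$
With $W=D^{-1}$ and Chebyshev inertial parameters, the iteration of $T_W$ reaches relative error $\varepsilon$ in $O(\sqrt{\kappa^*}\ln(1/\varepsilon))$ steps. The difficulty is that $D$ is unknown.

Suantai et al. [1] combined the inertial step of Polyak [2] with the parallel selection of Anh and Hieu [3]. Their algorithm evaluates several mappings at once and keeps the farthest candidate. In their experiments with Jacobi and relaxation mappings, it needed as many iterations as its best component. The best member of a short list can always be matched by running the members separately. We ask whether a parallel inertial algorithm, with any rule for generating and selecting weights, can match the best member of the *whole* family $\{T_W\}$.

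Optimal diagonal scaling goes back to Forsythe and Straus [4] and van der Sluis [5]. In 2023, Jambulapati et al. [6] proved that scaling to unit diagonal gives condition number at most $(\kappa^*)^2$, and that this is tight. Conjugate gradients (CG) then needs $O(\kappa^*\ln(1/\varepsilon))$ products. They also computed nearly optimal weights with $\widetilde O((\kappa^*)^{3/2})$ products by a randomized algorithm, and asked whether $\sqrt{\kappa^*}$ is attainable. Kunstner et al. [7] gave a deterministic search for weights, with rate $1-1/(\sqrt{2d}\,\kappa^*)$.

The known lower bounds concern the ordinary condition number. They are due to Nemirovsky and Yudin [8] for deterministic algorithms, and to Braverman et al. [9], Dereziński et al. [10] and Shamir [11] for randomized ones. They have exponent $1/2$ in both cases, so they do not decide our question.

In this work we answer it negatively for all deterministic algorithms that access $A$ through products. Theorem 1 determines their complexity up to logarithmic factors in every dimension, for matrices with diagonal in $[1/2,2]$. In high dimension it has order $\kappa^*\ln(1/\varepsilon)$. Theorem 2 extends this to unit diagonal and to short random seeds. These lower bounds are the main contribution, and the matching upper bound is classical. We also give a randomized algorithm, which shows that determinism is the real obstruction. Gauss–Seidel and SOR sweeps are not matrix–vector products and are not covered.

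## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors of $\mathbb R^d$, and $E_I$ for the projection onto the coordinates in $I$. Throughout,
$$\ell=\ln(1/\varepsilon),\qquad\Lambda=\log_2(2d).$$
Let $\mathcal A(d,\kappa)$ be the set of positive definite $d\times d$ matrices with $\kappa^*(A)\le\kappa$ and $1/2\le A_{ii}\le2$ for all $i$. For such a matrix, comparing diagonals in (1) gives
$$\tfrac12I\preceq D\preceq2\kappa I,\qquad\tfrac1{2\kappa}I\preceq A\preceq2\kappa I,\qquad\operatorname{tr}A\le2d. \tag{2}$$

**Lemma 1** ([12])**.** *Suppose that $k$ eigenvalues of $A$ exceed $M$ and the others lie in $[\alpha,M]$, where $\alpha>0$. Then CG started at zero reaches $\|u-u^*\|_A\le\varepsilon\|u^*\|_A$ after at most $\min\{d,\ k+\lceil\frac12\sqrt{M/\alpha}\,\ln(2/\varepsilon)\rceil\}$ products.*

**Lemma 2** ([13], Corollary 1.3)**.** *Let $X_1,X_2,\dots$ be a finite martingale difference sequence of $d_1\times d_2$ matrices with $\|X_k\|\le R$. Suppose that $\sum_k\mathbb E_{k-1}X_kX_k^\top$ and $\sum_k\mathbb E_{k-1}X_k^\top X_k$ have norm at most $\sigma^2$ almost surely. Then, for $x>0$,*
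$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$

## 3. Main Results

**Definition 1.** A *$p$-parallel method* is given $d,\kappa,\varepsilon$ and $b$. In each round it submits at most $p$ vectors and receives their products with $A$. It has no other access to $A$, and all other computation is exact and free. It is *deterministic* if its submissions and its output $\hat u$ are functions of these data and the earlier answers. It *succeeds* if $\|\hat u-u^*\|_A\le\varepsilon\|u^*\|_A$.

Let $R_p(d,\kappa,\varepsilon)$ be the least number of rounds in which a deterministic $p$-parallel method can succeed for every $A\in\mathcal A(d,\kappa)$ and every $b$. Put
$$\Psi(x)=\min\{x,\ (x\kappa\ell^2)^{1/3},\ \kappa\ell\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d,p\ge1$, $\kappa\ge3200$ and $0<\varepsilon\le1/2$,*
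$$c\,\Psi\Big(\frac d{p\Lambda^3}\Big)\le R_p(d,\kappa,\varepsilon)\le C\,\Psi(d).$$
*The upper bound is attained by CG. In particular, $R_p=\Theta(\kappa\ln(1/\varepsilon))$ whenever $d\ge p\kappa^2\ell\Lambda^3$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge3200$ and $0<\varepsilon\le1/2$. Consider a $p$-parallel method that uses at most $\kappa\ell/7000$ rounds and whose only randomness is a seed taking at most $K$ values. If $d\ge CKp\kappa^4\ell\Lambda^3$, then there are $A\in\mathcal A(d,\kappa)$ with unit diagonal and a vector $b$ for which the method fails for every value of the seed.*

As in [8], we embed a tridiagonal matrix in $\mathbb R^d$, choosing each new basis vector orthogonal to all earlier queries. An arbitrary embedding would destroy good diagonal scaling. Our embedding places the large and the small eigenvalues essentially on disjoint sets of coordinates. These sets are determined gradually, by a martingale, so the method learns them too late to use them.

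We begin with the tridiagonal matrix. Fix integers $t,L\ge1$ and a real number $s\ge\max\{t,2\}$, and set
$$n=L(t+1),\qquad\rho=1-\frac1s,\qquad\mu=\frac{(1-\rho)^2}{2\rho},\qquad\gamma=\frac{1-\rho}{1+\rho},\qquad\beta=\frac{1-\rho}{2\rho}.$$
We identify $r\in\{1,\dots,n\}$ with a pair $(k,j)$, where $0\le k<L$ and $0\le j\le t$, in lexicographic order. The coordinate vectors of $\mathbb R^n$ are $f_1,\dots,f_n$.

Let $a$ be uniform on $\{1,\dots,2t\}$. Define the Helmert functions by $\varphi_0=1$ and, for $1\le j\le t$,
$$\varphi_j(a)=c_j\begin{cases}0,&a<j,\\-(2t-j),&a=j,\\1,&a>j,\end{cases}\qquad c_j^2=\frac{2t}{(2t-j)(2t-j+1)},\quad c_j>0.$$
They form an orthonormal basis of the functions of $a$ that are constant on $\{t+1,\dots,2t\}$. For $1\le j\le t$ they satisfy
$$\mathbb E[\varphi_j\mid a\ge j]=0,\qquad\mathbb E[\varphi_j^2\mid a\ge j]\le2,\qquad\sum_{l=0}^t\varphi_l(a)^2\le2t. \tag{3}$$
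The last inequality holds because $F(a)^2\le2t\,\mathbb EF^2$ for every function $F$.

For $y\in\mathbb R^n$ put $F_k=\sum_jy_{k,j}\varphi_j$, so that $\|y\|^2=\sum_k\mathbb EF_k^2$. Let $P$ be the orthogonal projection of $\mathbb R^n$ that replaces each $F_k$ by $F_k\mathbf 1_{\{a\le t\}}$. With the conventions $F_k(0)=0$ and $c_0=1$, define
$$z_{k,j}=\frac1t\sum_{a>j}\big(F_k(a)-F_k(j)\big)=\frac{2y_{k,j}}{c_j},\qquad\mathcal E_k=t\sum_{j=1}^t(z_{k,j-1}-z_{k,j})^2.$$
Let $J$ be the symmetric matrix given by
$$\langle Jy,y\rangle=\sum_k\mathcal E_k+\sum_{k<L-1}(z_{k,t}-z_{k+1,0})^2+\mu\sum_kz_{k,0}^2+\gamma z_{L-1,t}^2. \tag{4}$$
Since $z_{k,j}$ is a multiple of $y_{k,j}$, the matrix $J$ is tridiagonal.

**Lemma 3.** *For all $y\in\mathbb R^n$,*
$$\|Py\|^2\le\tfrac12\langle Jy,y\rangle,\qquad\|y\|^2\le2s^2\langle Jy,y\rangle,\qquad\langle Jy,y\rangle\le160t^2\|Py\|^2+28\|y\|^2. \tag{5}$$
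*Moreover, if $y^*=2\beta J^{-1}f_1$, then every $y$ with $y_n=0$ satisfies $\|y-y^*\|_J>\rho^L\|y^*\|_J$.*

**Proof.** Fix $k$ and omit it from the notation. Write $H_F=\frac1{2t}\sum_{a\le t}F(a)^2$ for its contribution to $\|Py\|^2$. The definition of $z_j$ gives
$$z_{j-1}-z_j=\frac{2t-j+1}t\big(F(j)-F(j-1)\big),$$
and the factor lies in $[1,2]$. By the Cauchy–Schwarz inequality and $F(0)=0$,
$$2H_F\le\max_{a\le t}F(a)^2\le\mathcal E\le16t\sum_{a\le t}F(a)^2=32t^2H_F. \tag{6}$$
This proves the first inequality in (5).

Next, $F(2t)=z_0-\frac1t\sum_{a\le t}F(a)$, so $F(2t)^2\le2z_0^2+2\mathcal E$. Hence
$$\mathbb EF^2=H_F+\tfrac12F(2t)^2\le\tfrac32\mathcal E+z_0^2.$$
Since $4\le1/\mu\le2s^2$, the second inequality follows.

Finally, $(z_t-z_0)^2\le\mathcal E$, so $z_t^2\le2z_0^2+2\mathcal E$. Therefore (4) is at most $5\sum_k\mathcal E_k+7\sum_kz_{k,0}^2$. Now (6) and $z_{k,0}=2y_{k,0}$ give the third inequality.

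To find $y^*$, view (4) as the energy of an electrical network on a path, and consider the potentials
$$z^*_{k,j}=\rho^k\Big(1-\frac{(1-\rho)j}{2t}\Big).$$
The current is $\rho^k(1-\rho)/2$ on every edge inside block $k$. The same current leaves $(k,t)$, through the next edge if $k<L-1$ and through the grounding conductance $\gamma$ if $k=L-1$. At $(k,0)$ with $k\ge1$, the current drops by $\rho^{k-1}(1-\rho)^2/2=\mu z^*_{k,0}$, which is exactly the flow to ground. At $(0,0)$ the net outflow is $(1-\rho)/2+\mu=\beta$.

The corresponding vector $y^*$ thus satisfies $\langle Jy^*,y\rangle=\beta z_{0,0}=2\beta y_1$ for all $y$. So $Jy^*=2\beta f_1$ and $\|y^*\|_J^2=\beta$. If $y_n=0$, the last term of (4) gives
$$\|y-y^*\|_J^2\ge\gamma(z^*_{L-1,t})^2=\beta\rho^{2L-1}\frac{1+\rho}2>\beta\rho^{2L}.\qquad\square$$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge C_0pLt^3\Lambda^3$. Consider a deterministic $p$-parallel method that uses at most $n-2$ rounds and may return up to $p$ candidates. Then there are $A$, $b$ and a diagonal matrix $D$ with $I\preceq D\preceq2s^2I$ such that:*

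1. *$D/(4s^2)\preceq A\preceq200D$;*
2. *$\|A-I\|\le188t^2$, and $|A_{ii}-1|\le1/2$ for all $i$;*
3. *every candidate $\hat u$ satisfies $\|\hat u-u^*\|_A>\rho^L\|u^*\|_A$.*

*In particular, $A\in\mathcal A(d,800s^2)$.*

**Proof.** Put $m=\lfloor d/(2L)\rfloor$, so that $m\ge\frac14C_0pt^3\Lambda^3$. Pad the method to exactly $n-2$ rounds, and regard its candidates as the submissions of round $n-1$. We answer it by the following random procedure and show that some outcome has the required properties.

---

**Algorithm 1: the adversary.** For $r=(k,j)=1,\dots,n$, do the following.

**Step 1.** Let $S_r$ be the span of $q_1,\dots,q_{r-1}$ and of all vectors submitted in rounds $1,\dots,r-1$. Let $\Pi_r$ be the orthogonal projection onto $S_r$.

**Step 2.** If $j=0$, choose a set $I_k$ of $m$ indices outside $I_0\cup\dots\cup I_{k-1}$ with the smallest values of $\|\Pi_re_i\|$, breaking ties by index. Give each $i\in I_k$ a uniform sign $\xi_i$ and a uniform label $a_i\in\{1,\dots,2t\}$, all fresh and independent.

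**Step 3.** Compute
$$v_r=\frac1{\sqrt m}\sum_{i\in I_k}\xi_i\varphi_j(a_i)e_i,\qquad q_r=\frac{(I-\Pi_r)v_r}{\|(I-\Pi_r)v_r\|}.$$
If the denominator vanishes, let $q_r$ be a unit vector orthogonal to $S_r$, chosen by a fixed rule.

**Step 4.** If $r=1$, give the method $b=2\beta q_1$. If $1<r<n$, answer each vector $x$ of round $r-1$ by
$$x+\sum_{l<r}\sum_{l'\le r}(J-I)_{l'l}\langle q_l,x\rangle q_{l'}.$$

---

The procedure is well defined, because $\dim S_r\le(p+1)n<d$. Let $Q$ and $V$ be the $d\times n$ matrices with columns $q_r$ and $v_r$. Then $Q^\top Q=I$. Define
$$A=I+Q(J-I)Q^\top.$$

*Consistency and error.* A vector of round $r-1$ is orthogonal to $q_r,\dots,q_n$, and $J$ is tridiagonal. Hence every answer in Step 4 equals $Ax$. For any $x$, write $x=Qy+x'$ with $y=Q^\top x$. Then
$$\langle Ax,x\rangle=\|x'\|^2+\langle Jy,y\rangle. \tag{7}$$
The solution is $u^*=Qy^*$, and every candidate is orthogonal to $q_n$. Assertion 3 therefore follows from Lemma 3 and (7), for every outcome.

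*The embedding is close to $V$.* We claim that, with positive probability,
$$\|Q-V\|\le\frac1{40t}. \tag{8}$$
Let $Z$ be the matrix with columns $\Pi_rv_r$, and write $I(r)=I_k$ when $r=(k,j)$. Then
$$Z=\sum_{r=1}^n\sum_{i\in I(r)}(v_r)_i\,(\Pi_re_i)f_r^\top. \tag{9}$$
Reveal the numbers $(v_r)_i$ one at a time, in order of increasing $r$. Both $\Pi_r$ and $I(r)$ are determined by $v_1,\dots,v_{r-1}$.

For $j=0$, the new entry is a fresh symmetric sign times $m^{-1/2}$. For $j\ge1$, the past determines $\xi_i$ and whether $a_i<j$. If $a_i<j$, the new entry is zero. Otherwise $a_i$ is conditionally uniform on $\{j,\dots,2t\}$. By (3), every entry has conditional mean zero, conditional variance at most $2/m$, and modulus at most $R=\sqrt{2t/m}$. Thus (9) is a sum of martingale differences of norm at most $R$.

We bound its two variance matrices. When $I_k$ is chosen, at least $d/2$ indices are available, and $\sum_{i=1}^d\|\Pi_re_i\|^2\le(p+1)n$. At that time, therefore,
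$$\sum_{i\in I_k}\|\Pi_re_i\|^2\le\frac{2m(p+1)n}d\le(p+1)(t+1).$$
During the rest of block $k$, the dimension of $S_r$ grows by at most $(p+1)t$. So this sum never exceeds $8pt$ within the block. The $n\times n$ variance matrix is diagonal, and its norm is at most $16pt/m$.

The $d\times d$ variance matrix is at most $\frac2m\sum_r\Pi_rE_{I(r)}\Pi_r$. We use the dyadic decomposition from the Rademacher–Menshov inequality. Put $\Pi_0=0$. For each dyadic interval $\Gamma\subset\{1,\dots,n\}$, let $\Delta_\Gamma=\sum_{l\in\Gamma}(\Pi_l-\Pi_{l-1})$. Each $\Pi_r$ is a sum of at most $\Lambda$ of these projections. There are at most $\Lambda$ interval lengths, and projections of the same length are mutually orthogonal. Since the sets $I_k$ are disjoint, $\sum_rE_{I(r)}\preceq(t+1)I$. For every $x$ we obtain
$$\sum_r\|E_{I(r)}\Pi_rx\|^2\le\Lambda\sum_\Gamma\sum_r\|E_{I(r)}\Delta_\Gamma x\|^2\le\Lambda^2(t+1)\|x\|^2.$$
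Both variance matrices thus have norm at most $\sigma^2=16pt\Lambda^2/m$.

Put $\delta=1/(120t)$. The lower bound on $m$ gives
$$\sigma^2\le\frac{64}{C_0t^2\Lambda},\qquad R\le\frac{\sqrt{8/C_0}}{t\Lambda}.$$
For large $C_0$ we therefore have $\frac{\delta^2/2}{\sigma^2+R\delta/3}\ge2\Lambda$. Lemma 2 yields $\mathbb P(\|Z\|\ge\delta)\le2d\,e^{-2\Lambda}$.

Moreover, $\|v_r\|^2$ is a sum of $m$ independent variables with values in $[0,2t/m]$ and total mean one. The scalar case of Lemma 2, with the same $R$ and $\sigma^2$, gives
$$\mathbb P\big(|\|v_r\|^2-1|\ge\delta\big)\le2e^{-2\Lambda}.$$
Since $(2d+2n)e^{-2\Lambda}\le2^{\Lambda+1}e^{-2\Lambda}<1$, some outcome avoids all these events. Fix such an outcome.

The numbers $\nu_r=\|(I-\Pi_r)v_r\|$ then satisfy $|\nu_r-1|\le2\delta$, and $V-Z=Q\operatorname{diag}(\nu_r)$. Hence $\|V-Q\|\le3\delta$, which is (8).

*The diagonal.* By (5), $\|J-I\|\le188t^2$, and the same bound holds for $A-I$. By (3), every row of $V$ has norm at most $R\le1/(40t)$. By (8), every row of $Q$ has norm at most $1/(20t)$. Thus $|A_{ii}-1|\le188/400$, proving assertion 2.

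*The scaling.* Let $H$ be the set of $i\in\bigcup_kI_k$ with $a_i\le t$, and put
$$D=I+t^2E_H.$$
For $i\in I_k$ we have $(Vy)_i=\xi_iF_k(a_i)/\sqrt m$, and the other rows of $V$ vanish. Hence $E_HV=VP$, and (8) gives
$$\|E_HQ-QP\|\le\frac1{20t}. \tag{10}$$
Write $x=Qy+x'$ as in (7). Since $Py=(QP)^\top x$, inequality (10) implies
$$t\|Py\|\le t\|E_Hx\|+\|x\|/20.$$
So $t^2\|Py\|^2\le\frac{401}{400}\langle Dx,x\rangle$. By (5) and (7),
$$\langle Ax,x\rangle\le28\|x\|^2+160t^2\|Py\|^2\le200\langle Dx,x\rangle.$$
In the other direction, (10) implies
$$t\|E_Hx\|\le t\|x'\|+t\|Py\|+\|y\|/20.$$
Using (5), (7) and $t\le s$, we conclude that
$$\langle Dx,x\rangle\le(1+3t^2)\|x'\|^2+3t^2\|Py\|^2+\tfrac{403}{400}\|y\|^2\le4s^2\langle Ax,x\rangle.$$
This proves assertion 1. $\square$

In the next two proofs we take
$$s=\sqrt{\kappa/800}\ge2,\qquad L_0=s\log_4(1/\varepsilon)\ge1.$$
Since $(1-1/s)^s\ge1/4$, we have $\rho^L\ge\varepsilon$ whenever $L\le L_0$.

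**Proof of Theorem 1.** By (2) and Lemma 1, CG needs at most $d$ products, and also at most $\lceil\kappa\ln(2/\varepsilon)\rceil$ products. If $d<\sqrt\kappa\,\ell$, then $\Psi(d)=d$. Otherwise put $M=(d/(\sqrt\kappa\,\ell))^{2/3}\ge1$. At most $2d/M$ eigenvalues exceed $M$, so CG needs
$$O\big(d/M+\sqrt{\kappa M}\,\ell\big)=O\big((d\kappa\ell^2)^{1/3}\big)$$
products. This proves the upper bound.

For the lower bound, let $d'=d/(C_0p\Lambda^3)$. No single output is successful for both $A=I/2$ and $A=2I$ when $b\ne0$. Hence $R_p\ge1$, which settles the case $d'<1$ if $c\le1/C_0$. For $d'\ge1$, choose
$$L=\lfloor\min\{L_0,d'\}\rfloor,\qquad t=\lfloor\min\{s,(d'/L)^{1/3}\}\rfloor.$$
Both are positive integers, and $Lt^3\le d'$. Proposition 1 gives
$$R_p\ge L(t+1)-1\ge Lt\ge\tfrac12\min\{Ls,(d'L^2)^{1/3}\}\ge\tfrac14\min\{d',(d'L_0^2)^{1/3},L_0s\}.$$
The last expression is at least $c\,\Psi(d/(p\Lambda^3))$. $\square$

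**Proof of Theorem 2.** Take $t=\lfloor s\rfloor$ and $L=\lfloor L_0\rfloor$. Then
$$n-2\ge L(t-1)\ge L_0s/6\ge\kappa\ell/7000.$$
Put $h=376t^2+1$ and $d_0=\lfloor d/h\rfloor$. To a system $(A,b)$ of dimension $d_0$, associate
$$\widehat A=I+(A-I)\otimes\frac{\mathbf 1\mathbf 1^\top-I_h}{h-1},\qquad\widehat b=b\otimes\mathbf 1.$$
Pad $\widehat A$ by an identity block and $\widehat b$ by zeros to reach dimension $d$. The matrix $\widehat A$ has unit diagonal, and one product with it can be computed from $h$ simultaneous products with $A$.

Run the given method on $(\widehat A,\widehat b)$ for all seeds at once. Project each output orthogonally onto $\mathbb R^{d_0}\otimes\mathbf 1$. This defines a deterministic $Kph$-parallel method for $(A,b)$ with at most $K$ candidates. Since $h^2Lt^3=O(\kappa^4\ell)$, Proposition 1 applies in dimension $d_0$ when $C$ is large. Let $A,b,D$ be the data it provides.

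The subspaces $\mathbb R^{d_0}\otimes\mathbf 1$ and $\mathbb R^{d_0}\otimes\mathbf 1^\perp$ are invariant under both $\widehat A$ and $D\otimes I_h$. On the first, $\widehat A$ acts as $A$. On the second, it acts as $I-(A-I)/(h-1)$, whose spectrum lies in $[1/2,3/2]$. Since $I\preceq D\preceq2s^2I$, assertion 1 also holds for $\widehat A$ and $D\otimes I_h$, both padded by the identity. Hence $\kappa^*(\widehat A)\le\kappa$.

The solution $u^*\otimes\mathbf 1$ lies in the first invariant subspace, so projecting onto it does not increase the energy error. By assertion 3, every seed fails. $\square$

## 4. Applications

### 4.1. Parallel Inertial Viscosity Algorithms

For mappings $T_1,\dots,T_N$ and a contraction $f$, the algorithm of [1] forms $v_n=u_n+\theta_n(u_n-u_{n-1})$ and the candidates
$$\alpha_nf(v_n)+\beta_nv_n+\gamma_nT_iv_n+(1-\alpha_n-\beta_n-\gamma_n)T_i(T_iv_n).$$
It keeps the candidate farthest from $v_n$. If $T_i=T_{W_i}$, one iteration consists of two rounds of at most $N$ products. Theorem 2 with $K=1$ gives the following.

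**Corollary 1.** *Use this algorithm with $N$ weighted Jacobi mappings. Allow the initial points, weights, parameters, contraction and selection rule to depend deterministically on $b$ and on all products computed so far. Let $\kappa\ge3200$, $0<\varepsilon\le1/2$ and $d\ge CN\kappa^4\ell\Lambda^3$. For any prescribed number of iterations not exceeding $\kappa\ell/14000$, there is a system with unit diagonal and $\kappa^*\le\kappa$ on which the final relative energy error exceeds $\varepsilon$.*

On the same system, a single mapping $T_W$ with Chebyshev inertia succeeds in $O(\sqrt\kappa\,\ell)$ iterations.

### 4.2. Randomized Choice of the Weights

We now show that Theorem 1 fails for randomized methods. The algorithm combines the shift homotopy of [6], convexity in logarithmic scaling variables (compare [14]), Gaussian sketching, and the inexact Frank–Wolfe method [15].

**Theorem 3.** *Let $\kappa\ge1$ and $0<\delta<1/2$. For $A\in\mathcal A(d,\kappa)$, a randomized method using $\sqrt\kappa\,\operatorname{polylog}(d\kappa/\delta)$ products finds, with probability at least $1-\delta$, a positive diagonal $W$ with $\operatorname{cond}(W^{1/2}AW^{1/2})\le300\kappa$. A further $O(\sqrt\kappa\ln(2/\varepsilon))$ products then solve $Au=b$ to relative energy error $\varepsilon$.*

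**Proof.** Let $A_\sigma=A+\sigma I$. Start at $\sigma=2\kappa$, where $\operatorname{cond}(A_\sigma)\le2$, and halve $\sigma$ until $\sigma\le1/(2\kappa)$. Each halving, and the final passage to $A$, changes a preconditioned condition number by a factor of at most two. Since $2e^5<300$, it suffices to perform the following stage: given weights for $A_\sigma$ with condition number at most $2e^5\kappa$, find weights with condition number at most $e^5\kappa$.

Put $R=\ln(4\kappa)$, and let $k$ be the least even integer with $k\ge\max\{2,\ln d\}$. For $y\in[0,R]^d$ and $Y=\operatorname{diag}(y)$, define
$$B(y)=e^{Y/2}A_\sigma e^{Y/2},\qquad\Phi(y)=\tfrac1k\ln\operatorname{tr}B(y)^k+\tfrac1k\ln\operatorname{tr}B(y)^{-k}.$$
Then $\ln\operatorname{cond}B\le\Phi\le\ln\operatorname{cond}B+2$. The matrix $D+\sigma I$ satisfies (1) for $A_\sigma$, and by (2) its entries differ by a factor of at most $4\kappa$. So some $y^\circ\in[0,R]^d$ has $\Phi(y^\circ)\le\ln\kappa+2$. Also $\Phi(0)\le2R+2$.

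For $\Delta=\operatorname{diag}(w)$ and $\chi(\tau)=\operatorname{tr}B(y+\tau w)^k$, differentiation gives
$$\chi'(0)=k\operatorname{tr}(\Delta B^k),\qquad\chi''(0)=k\sum_{j=0}^{k-1}\sum_{a,c}\lambda_a^j\lambda_c^{k-j}\Delta_{ac}^2,$$
where $\Delta$ is written in an eigenbasis of $B$ with eigenvalues $\lambda_a$. Keeping only the terms $a=c$ and applying Cauchy–Schwarz gives $\chi\chi''\ge(\chi')^2$. The weighted arithmetic–geometric mean inequality gives $\chi''\le k^2\|w\|_\infty^2\chi$. The same argument applies to $B^{-1}$. Thus $\Phi$ is convex, and
$$\Phi(y+w)\le\Phi(y)+\langle\nabla\Phi(y),w\rangle+k\|w\|_\infty^2,\qquad\nabla\Phi=\frac{\operatorname{diag}B^k}{\operatorname{tr}B^k}-\frac{\operatorname{diag}B^{-k}}{\operatorname{tr}B^{-k}}.$$

Suppose that $\|g-\nabla\Phi(y)\|_1\le1/R$. Let $v$ minimize $\langle g,\cdot\rangle$ on $[0,R]^d$, and put $y^+=y+\theta(v-y)$ with $\theta=1/(kR^2)$. Then
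$$\Phi(y^+)-\Phi(y^\circ)\le(1-\theta)\big(\Phi(y)-\Phi(y^\circ)\big)+2\theta.$$
Starting from zero, $\lceil\theta^{-1}\ln(2R+2)\rceil$ steps give $\Phi\le\ln\kappa+5$, which completes the stage.

It remains to compute $g$. Put $\eta=1/(16R)$ and $G=B^{\pm k/2}$. Let $\Xi$ be a fresh $d\times\nu$ matrix with independent $N(0,1/\nu)$ entries. By the chi-square tail bound, with probability at least $1-4de^{-\nu\eta^2/8}$, the squared row norms of $G\Xi$ are within factors $1\pm\eta$ of the entries of $\operatorname{diag}G^2$, and $\|\Xi\|_F^2\le2d$.

If $\|X-G\Xi\|_F\le\eta\|G\|$, the vector of squared row norms of $X$ is then within $4\eta\operatorname{tr}G^2$ of $\operatorname{diag}G^2$ in the $1$-norm. After normalization, it is within $8\eta$ of $\operatorname{diag}G^2/\operatorname{tr}G^2$. The two signs together give the required $g$.

For the positive sign, compute $X=G\Xi$ exactly. For the negative sign, apply $B^{-1}$ successively $k/2$ times to each column, with relative Euclidean error $\tau=\eta/(k\sqrt{2d})$ in each solve. The total error is at most
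$$\big((1+\tau)^{k/2}-1\big)\|G\|\,\|\Xi\|_F\le\eta\|G\|.$$
Since $\operatorname{cond}B\le16\kappa^3$, each solve takes $O(\sqrt\kappa\ln(\kappa/\tau))$ products by CG, preconditioned with the weights given at the start of the stage. There are polylogarithmically many gradient estimates. A polylogarithmic $\nu$ and a union bound complete the proof. $\square$

For example, take $\varepsilon=1/2$ and $d$ a sufficiently large constant multiple of $\kappa^2\log^3\kappa$. Deterministic methods need $\Theta(\kappa)$ products on $\mathcal A(d,\kappa)$, while randomized methods need at most $\sqrt\kappa\,\operatorname{polylog}\kappa$.

### 4.3. Construction of Preconditioners

By (2), doing nothing guarantees condition number at most $4\kappa^2$. Improving this substantially is expensive for deterministic methods, even with preconditioners that are not diagonal.

**Corollary 2.** *There is an absolute constant $c_1>0$ with the following property. Let $\kappa\ge3200$ and $d\ge\kappa^2\Lambda^3$. Suppose that a deterministic method returns, for every $A\in\mathcal A(d,\kappa)$, a positive definite matrix $M$ with $\operatorname{cond}(M^{-1/2}AM^{-1/2})\le c_1\kappa^2$. Then it uses at least $c_1d/(\kappa\Lambda^3)$ products in the worst case.*

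**Proof.** Let the method use $r$ products, and choose $\varepsilon$ so that $\ell=d/(\kappa^2\Lambda^3)\ge1$. Necessarily $c_1\kappa^2\ge1$. Following the method by preconditioned CG gives $R_1\le r+2\sqrt{c_1}\,\kappa\ell$. Theorem 1 gives $R_1\ge c\kappa\ell$, where we may assume $c\le1$. Taking $c_1=c^2/16$ yields $r\ge c\kappa\ell/2\ge c_1d/(\kappa\Lambda^3)$. $\square$

## 5. Conclusions

For positive definite matrices with diagonal in $[1/2,2]$, accessed through products, conjugate gradients is worst-case optimal among deterministic methods in terms of $d$, $\kappa^*$ and $\varepsilon$, once $\kappa^*$ is allowed to exceed an absolute constant. It is optimal up to logarithmic factors in every dimension, and up to a constant in high dimension. In the latter case, parallel selection and inertia cannot recover the speed of the best weights, whereas randomization recovers it up to logarithmic factors.

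Three questions remain open here: whether the factor $\Lambda^3$ can be removed, whether the intermediate bound $(d\kappa\ell^2)^{1/3}$ persists when the diagonal is known exactly, and what the complexity is when Gauss–Seidel sweeps are also allowed.
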